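# Quickest Change Point Detection over a Lossy Link: Second-Order Minimax Delay and the Cost of In-Order Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless condition monitoring, a sensor queues its measurements and retransmits them over a lossy link until they reach a decision maker (DM). The DM must detect a change in the measurements, and possibly in the link, with mean time to false alarm at least $\gamma$. Krishna Chaythanya et al. state that Lorden's minimax delay for this problem is $(1+o(1))\log\gamma/I$ under every non-idling queue discipline, where $I$ is the steady-state information rate. We determine the delay to second order and find that the first-order constant needs correction. Under first-come-first-served (FCFS) service, the correct rate is $\min\{I,I_B\}$, where $I_B$ is an explicit rate set by rare backlogs. If $I<I_B$, the minimax delay is $\log\gamma/I+O(1)$. If $I>I_B$, it is $\log\gamma/I_B-(\kappa+o(1))\sqrt{\log\gamma}$, with an explicit $\kappa$ that vanishes when the link does not change. A recursive CUSUM rule with a backlog-dependent head start attains both expansions. Under last-come-first-served (LCFS) service, the minimax delay is always $\log\gamma/I+O(1)$, and no non-idling discipline gains more than a constant. This last result extends to non-homogeneous sensors sharing a link.

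## I. Introduction

When a machine is monitored over a wireless link, evidence of a fault may have to wait behind packets that were sampled before the fault occurred. The wait is short on average. Lorden's criterion for quickest change detection (QCD), however, judges a detector after the least favorable history, and some histories leave a long queue.

We study this effect in the model of Krishna Chaythanya, Baba, Kumar, Chattopadhyay and Sundaresan [1]. A long backlog holds up the informative packets. It is also rare, so a DM that suspects one can lower its threshold at little cost in false alarms. The minimax delay is decided by the balance between these two effects.

We first compute this balance for a single sensor with in-order delivery. We then show that serving the newest packet first removes the penalty, for one sensor or several.

### A. Related Literature

For independent observations, Page's CUSUM rule [3] is asymptotically minimax [4] and in fact exactly minimax [5]. Lai [6] extended the first-order theory to dependent data, under conditions that must hold uniformly over the pre-change history. Pergamenchtchikov and Tartakovsky [7] observed that these conditions fail in some natural models, and worked with averaged delays instead. State-dependent thresholds appear in [8] for finite Markov chains and in [9] for Bayesian detection over a network with queues.

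The closest work is [1], with its conference version [2]. Its Theorem 1 bounds the minimax delay below by $(1+o(1))\log\gamma/I$, and its Theorem 2 asserts that a CUSUM rule attains this bound. The same paper proposes LCFS as a way to gain at finite thresholds, and argues that the discipline is asymptotically irrelevant. LCFS also has known optimality properties for the age of information [13].

We borrow several ideas. Head starts for CUSUM go back to Lucas and Crosier [11]. Our two-level recursion is adapted from the dynamic CUSUM for transient changes, analyzed by Zou, Fellouris and Veeravalli [10]. There the transient has a deterministic length, whereas here the pre-change history creates it. Our exponent $\theta$ is the one at which the link's effective capacity [12] equals the sampling rate. One of our converses applies Lai's change of measure [6] to the pre-change history as well as to the post-change data.

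### Our Contributions

1. In Section III we sharpen the lower bound of [1] to $\log\gamma/I-O(1)$, for every non-idling discipline.
2. For FCFS we prove a lower bound that is larger at first order when $I_B<I$. In that range no rule attains the delay asserted in [1, Theorem 2].
3. We give a recursive rule that matches these bounds, including the coefficient of the $\sqrt{\log\gamma}$ term. The result is displayed in (10).
4. In Sections IV and V we prove that LCFS, with a suitable CUSUM rule, is within a constant of the joint optimum over non-idling disciplines and stopping rules.

## II. Single Sensor Case: Model and Notation

Time is divided into slots $k=1,2,\ldots$. The sensor takes a measurement $X_k$ in slot $k$ if $A_k=1$, where $A_k\sim\mathrm{Bernoulli}(r)$. A transmission attempted in slot $k$ succeeds if $B_k=1$.

Under $\mathbb P_\nu$, we have $X_k\sim f_0$ and $B_k\sim\mathrm{Bernoulli}(p_0)$ for $k\le\nu$, while $X_k\sim f_1$ and $B_k\sim\mathrm{Bernoulli}(p_1)$ for $k>\nu$. Under $\mathbb P_\infty$ there is no change. The queue initially holds $Q_1$ packets, with values drawn from $f_0$. All these variables are independent. We use the following notation.

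- $Q_k$ is the queue length at the start of slot $k$. The slot is *busy* if $Q_k>0$ and *idle* otherwise.
- $Y_k=B_k$ in a busy slot and $Y_k=\emptyset$ in an idle slot. Packets stay until delivered, so $Q_{k+1}=Q_k-\mathbf 1_{\{Y_k=1\}}+A_k$.
- Packets are numbered $1,2,\ldots$ in order of sampling, starting with the initial ones. If $Y_k=1$, the DM receives the value $Z_k$ and the number $J_k$ of the delivered packet.
- $\mathcal F_k=\sigma(Q_1,Y_1^k,Z_1^k,J_1^k)$ is the DM's information. Under FCFS the numbers $J_k$ are redundant.
- A *non-idling discipline* picks a packet in each busy slot, using past samples, past outcomes and possibly independent randomization. It does not affect $Q_k$ or $Y_k$.
- $c>0$ and $K<\infty$ denote constants that depend only on the model and may change from line to line.

**Assumption 1.** $0<r<\min\{p_0,p_1\}$ and $\max\{p_0,p_1\}<1$.

**Assumption 2.** The densities $f_0,f_1$ define distinct, mutually absolutely continuous laws, and $\lambda=\log(f_1/f_0)$ satisfies $\int\lambda^2f_1<\infty$.

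**Assumption 3.** $Q_1$ has finite mean.

The moment condition in Assumption 2 is not imposed in [1]. It is the usual one for second-order results. Assumption 3 covers both a steady-state start and an empty queue.

As in [1], the essential supremum average detection delay (ESADD) of an $\mathcal F_k$-stopping time $T$ is

$$\overline{\mathbb E}_1[T]=\sup_{\nu\ge1}\operatorname{ess\,sup}\ \mathbb E_\nu\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big].\tag{1}$$

For a given discipline, let $\mathcal D(\gamma)$ be the infimum of (1) subject to $\mathbb E_\infty T\ge\gamma$. We write $\mathcal D_F$ for FCFS and $\mathcal D_L$ for LCFS.

## III. Single Sensor Case: In-Order Delivery

The discipline in this section is FCFS unless stated otherwise.

### A. Log-likelihood ratio and backlog analysis

Put $\ell(1)=\log\frac{p_1}{p_0}$, $\ell(0)=\log\frac{1-p_1}{1-p_0}$, $\ell(\emptyset)=0$, and

$$L_k=\ell(Y_k)+\mathbf 1_{\{Y_k=1\}}\lambda(Z_k).\tag{2}$$

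With $I(\cdot,\cdot)$ denoting Kullback–Leibler divergence, let

$$a=I(p_1,p_0)/p_1,\qquad b=I(f_1,f_0).$$

These are the information per packet in the link outcomes and in the packet's value. Let $\theta$ be the positive root of

$$p_0e^{-\theta(1-r)}+(1-p_0)e^{\theta r}=1.\tag{3}$$

The left side is strictly convex, equals 1 with negative slope at zero, and tends to infinity. So the root exists and is unique.

Put $p_*=p_0e^{-\theta(1-r)}$ and $\mu=r-p_*$. Then $\mu>0$, since it is the slope at the root. Also, $e^{\theta(r-B)}$ is the likelihood ratio of $\mathrm{Bernoulli}(p_*)$ to $\mathrm{Bernoulli}(p_0)$. The two rates that govern the problem are

$$I=r(a+b),\qquad I_B=p_1(a+\theta).\tag{4}$$

The first is the information number of [1].

**Discussion 1.** The following heuristic explains $I_B$. Link outcomes that leave an expected backlog of $q$ packets have pre-change probability about $e^{-\theta q}$. After seeing them, the DM can afford a head start of $\theta q$. If the change occurs at that moment, the backlog clears in about $q/p_1$ slots, during which the link supplies evidence $aq$. When $(a+\theta)q=\log\gamma$, the alarm comes just as the backlog clears, after $\log\gamma/I_B$ slots.

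We now define the head start. For a busy slot $k$, let $k_0+1,\ldots,k$ be the current run of busy slots. Put $n=k-k_0$ and $v=Q_{k_0+1}-1$. The DM knows $v$, which is zero unless $k_0=0$. Define

$$W_j=\sum_{i=1}^j(r-Y_{k_0+i}),\qquad V=\max_{0\le j\le n}(W_n-W_j),\qquad U=\max_{1\le j\le n}\frac{(W_j-\mu j)^2}{j},$$

and, with $\eta=(p_0-r)^2/4$,

$$H_k=\big[\theta(V+2v)+\eta U-4\log n\big]^+.\tag{5}$$

In an idle slot, set $n=v=V=U=H_k=0$. Here $V$ estimates the backlog, and $U$ measures how far the history is from the most likely way of building one.

Starting from $R_0=C_0=0$, the DM computes

$$R_k=\mathbf 1_{\{Y_k\ne\emptyset\}}\max\{R_{k-1}+\ell(Y_k),\,H_k\},\qquad C_k=\max\{C_{k-1}+L_k,\,R_k\},\tag{6}$$

and stops at $T_F(h)=\min\{k:C_k\ge h\}$. This takes a fixed number of registers and operations per slot. The first lemma shows that the head start costs only a constant factor in false alarms.

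**Lemma 1.** $\mathbb E_\infty T_F(h)\ge ce^h$ for all $h>0$.

*Proof sketch.* The sum of $e^{R_k}$ over a busy period has finite mean. See Appendix A.

The DM does not observe the backlog, but the head start controls its conditional law.

**Lemma 2.** Let $n,v,U,H$ be the above quantities at slot $\nu$. Put $Q=Q_{\nu+1}$ and $\bar Q=\mathbb E_\nu[Q\mid\mathcal F_\nu]$.

(i) $n+Q\le K(1+H)$.

(ii) $H-\theta\bar Q\ge\theta v+\eta U/2-K\log(2+H)$.

(iii) If $n\ge1$, the law of $Q$ given $\mathcal F_\nu$ is within total variation distance $K/n$ of the convolution of some law with $\mathrm{Binomial}(n-m,r)$. Here $m$ is determined by the history, and $m\le K(U+\log(n+1))$.

*Proof sketch.* Given the link outcomes, the arrivals form a random walk conditioned to stay above a curve. Only its first $m$ steps are appreciably affected. See Appendix B.

Next, place the time origin at the change and suppose that $q$ pre-change packets are waiting. Let $D_t$ count the deliveries in the first $t$ slots. For an observer who knows $q$, the log-likelihood ratio is

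$$\Lambda_t=\sum_{i=1}^t\big[\ell(Y_i)+\mathbf 1_{\{Y_i=1,\,D_i>q\}}\lambda(Z_i)\big].\tag{7}$$

For $x>0$, define

$$\tau=\min\{t:\Lambda_t\ge x\},\qquad d(x,q)=\mathbb E\tau,\qquad g(x,q)=x+\theta q-I_B\,d(x,q).$$

Note that $I\ge I_B$ implies $b>\theta$, because $r<p_1$. When $I\ge I_B$ and $a>0$, put

$$\Psi(y)=\frac{b-\theta}{a+b}\,y^++\frac\theta a\,y^-,\qquad \omega^2=\frac{(1-p_1)\,\ell(0)^2}{p_1^2}.$$

Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$.

**Lemma 3.** (i) For $0<\beta\le b$,

$$\min\{I,p_1(a+\beta)\}\,d(x,q)\le x+\beta q+K.$$

Also $\mathbb E\tau^2\le K(1+x+q)^2$. If $a>0$ and $I\ge I_B$, the following hold as well.

(ii) $c\sqrt q-K\le g(x,q)\le K(|x-aq|+\sqrt x+1)$.

(iii) If $I>I_B$, then $g(x,q)\ge c|x-aq|-K$.

(iv) If $q\to\infty$ and $(x-aq)/\sqrt q\to u\in\mathbb R$, then $g(x,q)/\sqrt q\to\mathbb E\Psi(u+\omega G)$.

*Proof sketch.* The process $\Lambda_t$ is a martingale plus a piecewise linear function of $D_t$. See Appendix C.

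### B. Asymptotic analysis

For $I>I_B$ and $p_0\ne p_1$, put $s^2=\omega^2+a^2r(1-r)/\mu$ and

$$\kappa=\frac{b\,s}{p_1a(a+b)\sqrt{a+\theta}}\ \varphi\!\left(\Phi^{-1}\!\left(\frac{a(b-\theta)}{b(a+\theta)}\right)\right)>0.\tag{8}$$

Write $c_+,c_-$ for the two coefficients of $\Psi$. The convex function $u\mapsto\mathbb E\Psi(u+sG)$ is smallest where $\Phi(u/s)=c_-/(c_++c_-)$. Its value there is $(c_++c_-)s\varphi(u/s)$. Hence

$$\min_u\mathbb E\Psi(u+sG)=I_B\,\kappa\sqrt{a+\theta}.\tag{9}$$

**Theorem 1 (Lower bound on the ESADD).** Let $\gamma\to\infty$.

(a) Uniformly over non-idling disciplines, $\mathcal D(\gamma)\ge\log\gamma/I-O(1)$.

(b) If $I>I_B$, then

$$\mathcal D_F(\gamma)\ge\frac{\log\gamma}{I_B}-\begin{cases}(\kappa+o(1))\sqrt{\log\gamma},&p_0\ne p_1,\\ O(\log\log\gamma),&p_0=p_1.\end{cases}$$

*Proof sketch.* For (a), we place the change just after a randomly chosen idle slot and use data processing. For (b), we first build a backlog by tilting the link to success probability $p_*$. See Appendix D.

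**Theorem 2 (Upper bound on the ESADD).** As $h\to\infty$,

$$\overline{\mathbb E}_1[T_F(h)]\le\begin{cases}h/I+O(1),&I<I_B,\text{ or }I=I_B\text{ and }p_0\ne p_1,\\ h/I_B-(\kappa+o(1))\sqrt h,&I>I_B\text{ and }p_0\ne p_1,\\ h/I_B+O(\log h),&I\ge I_B\text{ and }p_0=p_1.\end{cases}$$

*Proof sketch.* After the change, $C_{\nu+t}\ge H_\nu+\Lambda_t$, so Lemmas 2 and 3 apply. See Appendix E.

By Lemma 1, a threshold $h=\log\gamma+K$ meets the false alarm constraint. The two theorems therefore give, for all parameter values,

$$\boxed{\ \mathcal D_F(\gamma)=\begin{cases}\dfrac{\log\gamma}{I}+O(1),&I<I_B,\text{ or }I=I_B\text{ and }p_0\ne p_1,\\[2mm] \dfrac{\log\gamma}{I_B}-(\kappa+o(1))\sqrt{\log\gamma},&I>I_B\text{ and }p_0\ne p_1,\\[2mm] \dfrac{\log\gamma}{I_B}+O(\log\log\gamma),&I\ge I_B\text{ and }p_0=p_1.\end{cases}\ }\tag{10}$$

The single rule (6) attains every line.

**Discussion 2.** The CUSUM rule of [1] has mean time to false alarm at least $e^h$. Theorem 1(b) thus shows that the bound $(1+o(1))h/I$ in [1, Theorem 2] fails whenever $I_B<I$, even if the queue starts empty. The proof there needs Lai's condition uniformly in the initial state, and the ergodic theorem does not give uniformity in the queue length.

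The failure can be seen directly when $p_0=p_1$. That rule discards the first $Q_1$ packets, so it cannot stop before slot $Q_1$. In steady state $Q_1$ is unbounded, and the rule's ESADD is infinite.

## IV. The Role of the Queue Discipline

Under LCFS, every attempt carries the newest waiting packet. Let $\hat J_k$ be the largest packet number received by the end of slot $k$, or zero if there is none. Define

$$\Lambda_{k,t}=\sum_{i=k+1}^t\big[\ell(Y_i)+\mathbf 1_{\{Y_i=1,\,J_i>\hat J_k\}}\lambda(Z_i)\big],\qquad T_L(h)=\min\Big\{t:\max_{0\le k<t}\Lambda_{k,t}\ge h\Big\}.\tag{11}$$

This rule uses packet numbers and needs no sampling times.

**Theorem 3 (Optimality of LCFS).** Under LCFS, $\mathbb E_\infty T_L(h)\ge e^h$ and $\overline{\mathbb E}_1[T_L(h)]\le h/I+K$ for $h>0$. Consequently

$$\mathcal D_L(\gamma)=\frac{\log\gamma}{I}+O(1),$$

and no pair of a non-idling discipline and a stopping rule does better by more than a constant.

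*Proof sketch.* Post-change packets have priority and behave as though the queue had been empty. Older packets only add link observations. See Appendix F.

**Discussion 3.** It follows that $\mathcal D_F(\gamma)/\mathcal D_L(\gamma)\to\max\{1,I/I_B\}$. The discipline therefore matters at first order exactly when $I>I_B$. The ratio can be arbitrarily large, since $I$ grows with $b$ and $I_B$ does not. This is a statement about minimax delay. It does not settle the finite-threshold stochastic ordering conjectured in [1].

## V. Multiple Non-Homogeneous Sensors

Suppose that finitely many independent sensors share the link, with one attempt in every slot in which some packet is waiting. Sensor $i$ samples with probability $r_i$, and its densities $f_{0,i},f_{1,i}$ satisfy Assumption 2. Assumption 1 holds for $r=\sum_ir_i$, and Assumption 3 holds for the total initial queue. As in the multi-sensor model of [1], a delivered packet reveals its sensor and its sampling slot. Put

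$$\bar I=\sum_ir_i\big(a+I(f_{1,i},f_{0,i})\big).$$

**Theorem 4.** The infimum of the ESADD over all non-idling schedulers and all stopping rules with $\mathbb E_\infty T\ge\gamma$ is $\log\gamma/\bar I+O(1)$.

This expansion is attained by sending the newest packet in the network, with ties broken by sensor index, and using (11) with $h=\log\gamma$. In (11), each value enters through its own sensor's log-likelihood ratio, and the indicator selects the packets sampled in slot $k$ or later.

*Proof.* See Appendix F.

Thus schedulers that weigh information content against freshness, such as the heuristics of [1], can improve the minimax delay of LCFS by at most a bounded number of slots.

## VI. Discussion and Numerical Example

Equation (3) can be written as $r=-\theta^{-1}\log(1-p_0+p_0e^{-\theta})$. The right side decreases strictly from $p_0$ to $0$ as $\theta$ increases. So $I_B$ decreases in $r$, while $I$ increases. Under FCFS, the best sampling rate at first order is the unique solution of $I=I_B$, when that solution lies in the stable range. A sampling trade-off was observed at finite thresholds in [1]. By (10), there is one for the ESADD even in the limit.

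For an example, take the parameters simulated in [1]: $p_0=0.61$, $p_1=0.60$, and Gaussian measurements of variance $1/2$ whose mean shifts by $10$. Then $b=100$. At $r=0.3$, we get $\theta\approx2.85$, $I\approx30.0$ and $I_B\approx1.71$. In the limit, the FCFS minimax delay is about $17.5$ times that of LCFS. The best FCFS rate is about $7.5$, attained near $r=0.075$.

These numbers do not conflict with the simulations in [1]. Those average over the initial queue, whereas (1) takes the worst history.

## VII. Conclusion

We have determined Lorden's minimax delay over a retransmitting link beyond first order. In-order delivery caps the detection rate at $I_B$, however informative the measurements are, and the recursion (6) attains the resulting limit. LCFS attains the full rate $I$ with bounded excess delay. The exact order of the remainder in the last line of (10) remains open. So does the FCFS problem with time-stamped packets, where (1) conditions on a finer history.

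## Appendix A: Proof of Lemma 1

We work under $\mathbb P_\infty$. Consider a busy period that starts with $v+1$ packets. Number its slots $1,\ldots,\sigma$, and put $H_0=0$. We first show that

$$\Gamma(v)=\mathbb E\sum_{k=1}^\sigma e^{R_k}<\infty.$$

By (6),

$$e^{R_k}\le\sum_{n=0}^ke^{H_n}\prod_{n<i\le k}e^{\ell(B_i)}.$$

The product changes the success probability to $p_1$ after slot $n$. With that probability, a queue of length $q$ empties in mean time $q/(p_1-r)$. The queue length after slot $n$ is at most $v+1+n$. Summing first over $k$ therefore gives

$$\Gamma(v)\le K\sum_{n\ge0}(1+v+n)\,\mathbb E[e^{H_n};\sigma\ge n].$$

It suffices to show that the last expectation is $O(n^{-3})$ for fixed $v$.

Extend $W_j$ beyond $\sigma$ by using $B_i$ in place of $Y_i$. By (5),

$$e^{H_n}\le1+e^{2\theta v}n^{-4}\sum_{j=0}^ne^{\theta(W_n-W_j)+\eta U}.$$

Fix $j$. Since $|W_i-\mu i|\le i$, we have $U\le2j+2U'$, where

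$$U'=\max_{j<i\le n}\frac{(W_i-W_j-\mu(i-j))^2}{i-j},$$

with $U'=0$ if $j=n$.

The factor $e^{\theta(W_n-W_j)}$ changes the success probability to $p_*$ in slots $j+1,\ldots,n$. Under that law, Hoeffding's inequality bounds the tail of each term in $U'$ by $2e^{-2y}$. The exponential of each term thus has mean at most 3. As $2\eta\le1$,

$$\mathbb E\,e^{\theta(W_n-W_j)+2\eta U'}\le3n.$$

The event $\{\sigma\ge j\}$ contains $\{\sigma\ge n\}$ and is independent of $B_{j+1},B_{j+2},\ldots$. It implies $v+1+\sum_{i\le j}(A_i-B_i)\ge0$. Hoeffding's lemma with exponent $2(p_0-r)$ gives

$$\mathbb P(\sigma\ge j)\le e^{2(v+1)-4\eta j}.$$

Hence

$$\mathbb E[e^{H_n};\sigma\ge n]\le e^{2(v+1)}\Big(e^{-4\eta n}+3e^{2\theta v}n^{-3}\sum_{j\ge0}e^{-2\eta j}\Big),$$

and $\Gamma(v)$ is finite.

Now fix $q$ with $\mathbb P(Q_1=q)>0$ and condition on $Q_1=q$. We may assume that $T=T_F(h)$ has finite conditional mean. We have $e^{C_k}\le e^{C_{k-1}+L_k}+e^{R_k}$ and $\mathbb E[e^{L_k}\mid\mathcal F_{k-1}]=1$. Optional stopping and Fatou's lemma give

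$$e^h\le1+\mathbb E\Big[\sum_{k\le T}e^{R_k}\,\Big|\,Q_1=q\Big].$$

Each idle slot contributes 1 to the sum. A busy period that follows an idle slot $k<T$ is independent of $\mathcal F_k$ and has $v=0$. Thus

$$e^h\le1+\Gamma((q-1)^+)+(1+\Gamma(0))\,\mathbb E[T\mid Q_1=q].$$

Together with $T\ge1$, this proves the lemma. ∎

## Appendix B: Proof of Lemma 2

If slot $\nu$ is idle, then $Q=A_\nu$ and the claims are immediate. Let $n\ge1$.

For (i), note that

$$\mu n\le W_n+\sqrt{nU}\le V+\frac{\mu n}{2}+\frac{U}{2\mu}.$$

With (5), this gives $n+v\le K(H+4\log n)$, and hence $n+v\le K(1+H)$. Finally, $Q\le v+1+n$.

For (iii), put $N_j=\sum_{i=1}^j(A_{k_0+i}-r)$, so that $Q=v+1+W_n+N_n$. The received values and the variables $B_i$ are independent of the arrivals. Given $\mathcal F_\nu$, the $n$ arrival variables in $N_n$ therefore have their product law conditioned on the queue having stayed busy. That event is

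$$\mathcal E=\{N_j\ge-v-W_j\text{ for }1\le j<n\}.$$

In the rest of this proof, $W$ is fixed and $\mathbb P$ denotes the product law. Set

$$m=\min\big\{n,\ \lceil(4U+2\log(n+1))/\mu^2\rceil\big\}.$$

Write $\mathcal E=\mathcal E_1\cap\mathcal E_2$, where $\mathcal E_1$ contains the constraints with $j\le m$ and $\mathcal E_2$ contains the others. For $m<j\le n$, we have $W_j\ge\mu j-\sqrt{jU}\ge\mu j/2$. Hoeffding's inequality yields

$$\mathbb P(\mathcal E_2^c)\le\sum_{m<j<n}e^{-\mu^2j/2}\le K/n.$$

Both events are increasing in the arrivals. Increasing events are nonnegatively correlated under a product law [14], so $\mathbb P(\mathcal E_2^c\mid\mathcal E_1)\le K/n$. The laws conditioned on $\mathcal E$ and on $\mathcal E_1$ are therefore within total variation distance $K/n$. Under the second law, the last $n-m$ arrivals are unconditioned and independent of the first $m$. This proves (iii).

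For (ii), the same comparison and the bound $|N_n|\le n$ give

$$\bar Q\le v+W_n+\mathbb E[N_m\mid\mathcal E_1]+K.$$

Put $z=\max_{0\le j\le n}(-W_j)=V-W_n\ge0$. Let $\chi$ be the first $j\ge0$ with $N_j\ge z$, so that $N_\chi\le z+1$. The constraints after $\chi$ all hold if the walk stays at or above $N_\chi$.

If $N_m\ge0$, then some cyclic shift of the $m$ increments has only nonnegative partial sums. Hence

$$\mathbb P\Big(\min_{j\le m}N_j\ge0\Big)\ge\frac{\mathbb P(N_m\ge0)}{m}\ge\frac cm.$$

Let $\mathcal E_0$ be the event that $\chi\le m$ and the constraints hold up to $\chi$. The strong Markov property gives $\mathbb P(\mathcal E_1)\ge\mathbb P(\mathcal E_0)\,c/m$. With Hoeffding's inequality it also gives, for $y>0$,

$$\mathbb P(N_m>z+1+y,\ \mathcal E_1)\le\mathbb P(\mathcal E_0)\,e^{-2y^2/m}.$$

So the conditional tail given $\mathcal E_1$ is at most $\min\{1,Kme^{-2y^2/m}\}$. Integrating,

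$$\mathbb E[N_m\mid\mathcal E_1]\le z+K\sqrt{m\log(n+1)}.$$

Since $m\le K(U+\log(n+1))$, we conclude that

$$\theta\bar Q\le\theta(v+V)+\eta U/2+K\log(n+1).$$

Comparing this with (5) and using (i) proves (ii). ∎

## Appendix C: Proof of Lemma 3

We use Lorden's inequality [15]: a random walk with i.i.d. increments $\xi$ of positive mean overshoots any nonnegative level by at most $\mathbb E[(\xi^+)^2]/\mathbb E\xi$ on average.

**Cycles.** Let $\sigma$ be the number of slots before the first idle slot. Until then the queue is a random walk with drift $r-p_1$, whose downward steps have size one. Thus $(\sigma,D_\sigma)$ is a sum of $q$ i.i.d. pairs with exponential tails, and

$$\mathbb E\sigma=\frac{q}{p_1-r},\qquad\mathbb ED_\sigma=\frac{p_1q}{p_1-r}.$$

A *cycle* consists of the slots after an idle slot, up to and including the next idle slot. Post-change cycles are i.i.d. with mean length $p_1/(p_1-r)$. By Wald's identities, the sum of $L_k$ over a cycle has finite variance, and its mean is $I$ times the mean length. Lorden's inequality now shows that, starting after a post-change idle slot,

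$$\mathbb E\Big[\text{slots until }\sum L_k\ge y\Big]\le y^+/I+K.\tag{12}$$

**Martingale decomposition.** Let $F(z)=az+bz^+$ and write

$$\Lambda_t=aq+F(D_t-q)+M_t.\tag{13}$$

The increment of $M$ is zero in an idle slot. In a busy slot it is $\ell(0)(1-Y_t/p_1)$, plus $\lambda(Z_t)-b$ if a post-change packet is delivered. So $M$ is a martingale with bounded conditional variances. Also, $D_t$ minus $p_1$ times the number of busy slots is a martingale. For integrable stopping times $\rho,\rho'$, it follows that

$$\mathbb E(M_\rho-M_{\rho'})^2\le K\,\mathbb E|D_\rho-D_{\rho'}|.\tag{14}$$

The slot $t_q$ of the $q$th delivery is a sum of $q$ independent geometric variables, and $M_{t_q}=\ell(0)(t_q-q/p_1)$. Hence $M_{t_q}/\sqrt q$ is bounded in $L^2$ and converges in law to $\omega G$.

**Overshoot and second moment.** Delete the idle slots from $\Lambda$ to obtain a process $\tilde\Lambda$, with passage time $\tilde\tau$. Its increments are bounded up to $t_q$. After $t_q$ they are i.i.d., with positive mean and finite variance. The overshoot $\Omega=\Lambda_\tau-x$ therefore satisfies $\mathbb E\Omega\le K$.

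The process $e^{-\tilde\Lambda/2}$ is a supermartingale, and each step after $t_q$ multiplies its mean by a fixed factor less than 1. So

$$\mathbb P(\tilde\tau>t_q+j)\le e^{x/2-cj},\qquad\mathbb E\tilde\tau^2\le K(1+x+q)^2.$$

The idle runs have i.i.d. geometric lengths, independent of $\tilde\Lambda$, and at most $\tilde\tau$ of them precede $\tau$. This gives the second-moment bound in (i).

**Proof of the first bound in (i).** Put $\rho=\min\{\tau,\sigma\}$, $\psi(z)=bz^+-\beta z\ge0$ and $I'=\min\{I,p_1(a+\beta)\}$. From (13) and $\mathbb ED_\rho=p_1\mathbb E\rho$,

$$\mathbb E\Lambda_\rho=p_1(a+\beta)\,\mathbb E\rho-\beta q+\mathbb E\psi(D_\rho-q).$$

By (12), $d(x,q)\le\mathbb E\rho+\mathbb E(x-\Lambda_\rho)^+/I+K$. Also $\Lambda_\rho+(x-\Lambda_\rho)^+\le x+\Omega$. Combining these three facts,

$$I'd(x,q)\le x+\beta q+K-\mathbb E\psi(D_\rho-q)-\Big(1-\frac{I'}{I}\Big)\mathbb E(x-\Lambda_\rho)^+.$$

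This proves (i).

From now on let $a>0$ and $I\ge I_B$. Taking $\beta=\theta<b$ gives

$$g(x,q)\ge c\,\mathbb E|D_\rho-q|+\Big(1-\frac{I_B}{I}\Big)\mathbb E(x-\Lambda_\rho)^+-K.\tag{15}$$

**Proof of (iii).** By (13) and the overshoot bound,

$$|x-aq|\le|x-\mathbb E\Lambda_\rho|+|\mathbb EF(D_\rho-q)|\le\mathbb E(x-\Lambda_\rho)^++K\,\mathbb E|D_\rho-q|+K.$$

Now apply (15).

**Proof of (ii).** For the lower bound, (15) shows that it suffices to rule out a sequence of pairs $(x,q)$ with $q\to\infty$ and $\mathbb E|D_\rho-q|=o(\sqrt q)$. Along such a sequence $\mathbb P(\rho=\sigma)\to0$, because $(D_\sigma-q)/q\to r/(p_1-r)$ in probability. So $\Lambda_\rho=x+\Omega$ with probability tending to one. By (13) and (14),

$$\frac{M_{t_q}-(x-aq)}{\sqrt q}\to0\quad\text{in probability}.$$

This contradicts the nondegenerate normal limit of $M_{t_q}/\sqrt q$.

For the upper bound, put $\zeta=x-aq+\Omega-M_\tau$. By (13), $D_\tau-q=F^{-1}(\zeta)$. Let $\iota$ be the expected number of idle slots before $\tau$, so that $d(x,q)=\mathbb ED_\tau/p_1+\iota$. Since $\Psi(y)=y-(a+\theta)F^{-1}(y)$, we obtain the identity

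$$g(x,q)=\mathbb E\Psi(\zeta)-\mathbb E\Omega-I_B\,\iota.\tag{16}$$

Moreover $a\,\mathbb ED_\tau\le\mathbb E\Lambda_\tau\le x+K$, so (14) gives $\mathbb EM_\tau^2\le K(x+1)$. Thus $\mathbb E|\zeta|\le|x-aq|+K(\sqrt x+1)$, and (16) gives the bound.

**Proof of (iv).** Here $\mathbb E|D_\tau-q|\le K\,\mathbb E|\zeta|=O(\sqrt q)$. By (14), $\mathbb E|M_\tau-M_{t_q}|=O(q^{1/4})$. As $\Psi$ is Lipschitz,

$$\mathbb E\Psi(\zeta)/\sqrt q\to\mathbb E\Psi(u+\omega G).$$

It remains to bound $\iota$. For large $q$, (13) gives $\mathbb E\Lambda_\sigma-x\ge cq$ and $\operatorname{Var}\Lambda_\sigma\le Kq$. Using (12) and the inequality $(z-y)^+\le z^2/(4y)$ for $y>0$,

$$\iota\le\frac{\mathbb E(x-\Lambda_\sigma)^+}{I}+K\le\frac{\operatorname{Var}\Lambda_\sigma}{4I(\mathbb E\Lambda_\sigma-x)}+K=O(1).$$

The claim follows from (16). ∎

## Appendix D: Proof of Theorem 1

Let $\mathbb E_\infty T\ge\gamma$, with $\gamma$ large. Truncation does not increase the ESADD, so we may assume that $T$ is bounded and $\mathbb E_\infty T\ge\gamma/2$.

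*Mark* the first idle slot. After a marked slot $k$, mark the first idle slot $j$ with $L_{k+1}+\cdots+L_j<0$. The marks are the descending ladder times of the walk of cycle sums, and these sums do not depend on the discipline.

A descending ladder time has finite mean under negative drift, and is infinite with positive probability under positive drift [16]. Under $\mathbb P_\infty$, the cycle sums have negative mean, possibly $-\infty$. The gaps between marks are then i.i.d. with finite mean. After the change, the cycle sums have positive mean. A mark in a post-change slot is then followed by another with a fixed probability $\pi<1$.

Let $E_k=\{k\text{ is marked},\ T>k\}\in\mathcal F_k$. The first idle slot has finite mean by Assumption 3. Wald's identity therefore gives

$$\bar m:=\sum_k\mathbb P_\infty(E_k)\ge c\gamma.\tag{17}$$

**Part (a).** Define two probability laws on pairs consisting of an index and a sample path:

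$$\mathbb Q_1(\{k\}\times\cdot)=\frac{\mathbb P_{k+1}(E_k\cap\cdot)}{\bar m},\qquad\mathbb Q_0(\{k\}\times\cdot)=\frac{\mathbb P_\infty(E_k\cap\cdot)}{\bar m}.$$

Let $S$ be the number of marks strictly between $k$ and $T$. On each path, at most one marked $k<T$ gives a specified value of $S$. Hence $\mathbb Q_0(S=j)\le1/\bar m$ for every $j$.

Under $\mathbb Q_1$, the next mark after $k$ is no earlier than $k+2$, which is a post-change slot. So $S$ has mean at most $1/(1-\pi)$, and its entropy is at most a constant. The divergence between the two laws of $S$ is therefore at least $\log\bar m-K$.

To bound this divergence from above, let $\mathcal G_t$ be generated by the initial queue and its contents, the discipline's randomization, $Y_1^t$, and $(A_i,A_iX_i)_{i<t}$. Then $\mathcal F_t\subseteq\mathcal G_t$. The log-likelihood ratio of $\mathbb P_{k+1}$ to $\mathbb P_\infty$ on $\mathcal G_T$ is

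$$\sum_{k+1<i\le T}\ell(Y_i)+\sum_{k+1<i<T}A_i\lambda(X_i).$$

By Wald's identity, its expectation on $E_k$ is $a$ times the expected number of deliveries in the first range, plus $b$ times the expected number of samples in the second. Since slot $k$ is idle, both counts are at most $\sum_{i=k}^{T-1}A_i$. The event $\{T>i\}$ is independent of $A_i$, so the expectation is at most

$$r(a+b)\,\mathbb E_{k+1}[T-k;E_k]\le I\,\overline{\mathbb E}_1[T]\,\mathbb P_\infty(E_k).\tag{18}$$

Sum over $k$ and divide by $\bar m$. The data processing inequality gives $I\,\overline{\mathbb E}_1[T]\ge\log\bar m-K$, and (17) proves (a).

**Part (b).** Put $N=\lceil(\log\gamma)^3\rceil$ and $h=\log\gamma-5\log\log\gamma$. We have $\sum_k\mathbb P_\infty(E_k,\,T\le k+N)\le N$. So by (17), some $k$ with $\mathbb P_\infty(E_k)>0$ satisfies

$$\mathbb P_\infty(T\le k+N\mid E_k)\le KN/\gamma.\tag{19}$$

Choose $w,x>0$ with $\theta(w+1)+x=h$, as follows. If $a=0$, take $x=1$. If $a>0$, take $x=aw+u\sqrt w$, where $u$ is the minimizer in (9). In both cases $w\sim h/(a+\theta)$.

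Let $W^*_j$ be the sum of $r-Y_i$ over the busy slots $i\in(k,j]$. Let $\rho$ be the first $j$ with $W^*_j\ge w$.

Define a law $\mathbb P^*$ by conditioning $\mathbb P_\infty$ on $E_k$, running the link with success probability $p_*$ in slots $k+1,\ldots,\rho$, and placing the change point at $\nu=\rho+1$. Since $\mu>0$, the time $\rho$ is finite under $\mathbb P^*$. On $\{\rho=j\}$, the density of $\mathbb P^*$ with respect to $\mathbb P_{j+1}$ is $\mathbf 1_{E_k}e^{\theta W_j^*}/\mathbb P_\infty(E_k)$. This density and the event $\{\rho=j\}$ are $\mathcal F_j$-measurable. Therefore

$$\mathbb E^*(T-\nu+1)^+\le\overline{\mathbb E}_1[T].\tag{20}$$

We next describe the backlog $Q=Q_{\nu+1}$. A queue with $p_*<r$ is transient, so the number of idle slots in $(k,\rho]$ has a geometric tail, uniformly in $w$. It follows that $\mathbb E^*(\rho-k)=O(w)$ and that $(\rho-k)/w\to1/\mu$ in probability. The queue recursion gives

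$$Q=w+\sum_{k<i\le\rho}(A_i-r)+\varepsilon,\qquad\mathbb E^*\varepsilon^2\le K.$$

By Wald's identities and Anscombe's central limit theorem [16],

$$\mathbb E^*Q=w+O(1),\qquad\mathbb E^*(Q-w)^2=O(w),\qquad\frac{Q-w}{\sqrt w}\Rightarrow\mathcal N\Big(0,\frac{r(1-r)}{\mu}\Big).\tag{21}$$

Start the process (7) at $\nu$ with backlog $Q$, and let $\tau$ be its passage time to $x$. By Lemma 3(i), $\mathbb E^*\tau^2=O(h^2)$.

For $t\ge k$, consider the $\sigma$-field $\mathcal F_t\vee\sigma(A_1^t)$. On it, the log-likelihood ratio of $\mathbb P^*$ to $\mathbb P_\infty(\cdot\mid E_k)$ is

$$\theta W^*_{\min\{t,\rho\}}+\Lambda_{(t-\nu)^+}.$$

This is at most $h$ when $t<\nu+\tau$. By (19) and Markov's inequality,

$$\mathbb P^*(T<\nu+\tau)\le e^h\,\frac{KN}{\gamma}+\mathbb P^*(\nu+\tau>k+N)=O(h^{-2}).$$

The Cauchy–Schwarz inequality and (20) now give

$$\overline{\mathbb E}_1[T]\ge\mathbb E^*\tau-\mathbb E^*[\tau;T<\nu+\tau]\ge\mathbb E^*d(x,Q)-K.$$

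If $a=0$, then $\Lambda$ stays at zero until the backlog clears, so $d(x,q)\ge q/p_1$. By (21), $\overline{\mathbb E}_1[T]\ge h/I_B-K$, as claimed.

If $a>0$, then (21) gives $I_B\,\mathbb E^*d(x,Q)\ge h-K-\mathbb E^*g(x,Q)$. The variables $g(x,Q)/\sqrt w$ are uniformly integrable, by Lemma 3(ii) and (21). Lemma 3(iv) and (21) then give

$$\mathbb E^*g(x,Q)/\sqrt w\to\mathbb E\Psi(u+sG).$$

By (9), $\mathbb E^*g(x,Q)=(I_B\kappa+o(1))\sqrt h$. This proves (b). ∎

## Appendix E: Proof of Theorem 2

Fix $\nu$ and a history in $\mathcal F_\nu$ with $T_F(h)>\nu$. We use the notation of Lemma 2, and $\mathbb E$ denotes expectation given this history. Since $H\le C_\nu<h$, the level $x=h-H$ is positive.

Every slot is busy while pre-change packets remain. By (6), $R_{\nu+t}\ge H+\Lambda_t$ through the delivery of the last of them. After that, the increments of $\Lambda$ are $L_{\nu+t}$. Hence $C_{\nu+t}\ge H+\Lambda_t$ for all $t$, and

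$$\mathbb E[T_F(h)-\nu]\le\mathbb E\,d(x,Q).$$

It suffices to bound the right side uniformly over histories. Passing from such a bound to (1) adds at most one slot.

**The case $I<I_B$.** Choose $0<\beta<\min\{\theta,b\}$ with $p_1(a+\beta)\ge I$. Lemmas 3(i) and 2(ii) give

$$I\,\mathbb Ed(x,Q)\le h-H+\beta\bar Q+K\le h-\Big(1-\frac\beta\theta\Big)H+K\log(2+H)+K\le h+K.$$

**The case $I\ge I_B$.** Write

$$I_B\,\mathbb Ed(x,Q)=h-\Theta,\qquad\Theta=H-\theta\bar Q+\mathbb Eg(x,Q).$$

Lemma 3(i) with $\beta=\theta$ gives $g\ge-K$. By Lemma 2(ii), $\Theta\ge-K\log(2+h)$. This proves the bound for $p_0=p_1$.

Now let $p_0\ne p_1$. If $\theta\bar Q\le H$, then $\Theta\ge-K$. Otherwise Lemma 2(i) gives

$$\mathbb E\sqrt Q\ge\frac{\bar Q}{\sqrt{K(1+H)}}\ge\frac{cH}{\sqrt{1+H}}.$$

By Lemmas 2(ii) and 3(ii),

$$\Theta\ge\frac{cH}{\sqrt{1+H}}-K\log(2+H)-K,$$

which is bounded below. This proves the bound for $I=I_B$.

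**The square-root term.** Let $I>I_B$ and $p_0\ne p_1$. If the claimed bound fails, there are $\epsilon>0$, thresholds $h\to\infty$ and histories with

$$\Theta\le(I_B\kappa-\epsilon)\sqrt h.$$

Along this sequence, Lemmas 2(ii) and 3(iii) show that each of

$$v,\qquad U,\qquad|H-\theta\bar Q|,\qquad\mathbb E|x-aQ|$$

is $O(\sqrt h)$.

Put $q_h=h/(a+\theta)$. Since $H+x=h$, we obtain $H=\theta q_h+O(\sqrt h)$, and $Q/q_h\to1$ in probability. Lemma 2(i) gives $n=O(h)$, so (5) gives $V=q_h+O(\sqrt h)$. Also

$$|V-\mu n|\le2\sqrt{nU}=O(h^{3/4}).$$

Thus $n\sim q_h/\mu$, while $m=O(\sqrt h)$ in Lemma 2(iii).

The variables $(x-aQ)/\sqrt{q_h}$ are tight. By Lemma 2(iii), up to a vanishing total variation error, each is a sum of two independent terms. One term is a centered and scaled binomial, which converges to $\mathcal N(0,a^2r(1-r)/\mu)$. The other is therefore tight, and converges along a subsequence to some variable $\zeta$.

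Along this subsequence, apply Skorokhod's representation, Lemma 3(iv) and Fatou's lemma, which is allowed because $g\ge-K$. With $G$ independent of $\zeta$, we get

$$\liminf\frac{\mathbb Eg(x,Q)}{\sqrt{q_h}}\ge\mathbb E\Psi(\zeta+sG)\ge I_B\kappa\sqrt{a+\theta},$$

where the last step is (9). Since $H-\theta\bar Q\ge-K\log(2+h)$, it follows that $\liminf\Theta/\sqrt h\ge I_B\kappa$. This is a contradiction. ∎

## Appendix F: Proofs of Theorems 3 and 4

**Theorem 3.** LCFS does not look at packet values. Under $\mathbb P_\infty$, each process $e^{\Lambda_{k,t}}$, $t\ge k$, is therefore a martingale starting at 1. So $\sum_{k=0}^{t-1}e^{\Lambda_{k,t}}-t$ is a martingale. Optional stopping and Fatou's lemma give $\mathbb E_\infty T_L(h)\ge e^h$.

For the delay, fix $\nu$ and any history. Let $k$ be the first slot after $\nu$ with $Y_k\ne0$. The conditional mean of $k-\nu$ is at most $1/p_1$.

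The newest packet sampled before slot $k$, if there is one, has been delivered by the end of slot $k$. Hence the packets numbered above $\hat J_k$ are exactly those sampled in slot $k$ or later. They are all post-change, and they have priority over the older packets. They thus form a queue that evolves like the post-change system after an idle slot.

It follows that $\Lambda_{k,t}$ is the sum of the increments (2) for this queue, plus terms $\ell(B_i)$ from attempts on older packets. Those attempts occur only when the new queue is empty. We may generate the link outcomes in such slots from a separate i.i.d. $\mathrm{Bernoulli}(p_1)$ sequence $B'_1,B'_2,\ldots$. The extra terms then sum to at least $-\Xi$, where

$$\Xi=-\inf_{j\ge0}\sum_{i\le j}\ell(B'_i)$$

is independent of the new queue.

The process $\exp(-\sum_{i\le j}\ell(B_i'))$ is a nonnegative martingale of mean one. Hence $\mathbb P(\Xi>y)\le e^{-y}$ and $\mathbb E\Xi\le1$. Applying (12) at level $h+\Xi$ gives

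$$\overline{\mathbb E}_1[T_L(h)]\le1+\frac1{p_1}+\frac{h+1}{I}+K.$$

The remaining claims follow from Theorem 1(a). ∎

**Theorem 4.** Let $Q_k$ be the total queue length and $A_k$ the total number of samples in slot $k$. The queue recursion is unchanged, and the $A_k$ are bounded and i.i.d. with mean $r$. Cycle lengths are again i.i.d. with exponential tails.

The packets delivered in a cycle are exactly those sampled from the preceding idle slot up to, but not including, the closing idle slot. The log-likelihood ratio of a cycle therefore does not depend on the scheduler. By Wald's identities, its post-change variance is finite, and its post-change mean is $\bar I$ times the mean cycle length. Its pre-change mean is negative. Thus (12) holds with $\bar I$ in place of $I$, and (17) holds as before.

For the lower bound, follow Appendix D, part (a), with $\mathcal G_t$ containing the samples of all sensors. In (18), the link contributes at most $ra\,\mathbb E_{k+1}[T-k;E_k]$. Sensor $i$ contributes at most $r_iI(f_{1,i},f_{0,i})\,\mathbb E_{k+1}[T-k;E_k]$. So (18) holds with $\bar I$, and the ESADD is at least $\log\gamma/\bar I-K$.

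For the upper bound, the martingale argument for false alarms is unchanged. For the delay, take $k=\nu+1$. The packets selected in $\Lambda_{k,t}$ are post-change and have priority over all others. The argument for Theorem 3 then bounds the ESADD by $h/\bar I+K$. ∎
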